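# Tight Bounds for Load Balancing with Prediction Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned machine weights allow online load balancing algorithms to beat their worst-case bounds. Dinitz, Im, Lavastida, Moseley, and Vassilvitskii showed that a portfolio of $k$ weight vectors, the best of which has multiplicative error $\eta$, yields an $O(\log k\cdot\log\eta)$-competitive fractional assignment. Known lower bounds explain each logarithm separately, which leaves open whether the product can be replaced by a sum.

We show that it cannot. When the optimal makespan and $\eta$ are known, the best competitive ratio is exactly $H_k(1+2\ln\eta)$, where $H_k$ is the $k$th harmonic number. Knowing just one of the two quantities changes only lower-order terms as $k$ grows. When neither is known, however, no algorithm is $O(\log\eta)$-competitive, even with a single prediction. The right order of growth is then $\log\eta\cdot(\log k+\log\log\log\eta)$.

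## 1 Introduction

Online load balancing with restricted assignments is one of the main successes of algorithms with predictions. With $m$ machines, the worst-case competitive ratio is $\Theta(\log m)$ [5]. Yet every instance has a vector of machine weights for which splitting each job in proportion to the weights is nearly optimal [1, 9]. Lattanzi et al. [9] showed that predicting these weights within a factor $\eta$ is enough for a ratio of $O(\log\eta)$.

One weight vector may not suit every instance, so Dinitz et al. [7] proposed learning a *portfolio* of $k$ vectors. They run the single-prediction algorithm on each vector and combine the $k$ solutions online, losing a factor of $O(\log k)$. The resulting ratio is $O(\log k\cdot\log\eta)$, where $\eta$ is now the error of the best vector.

There is good reason to hope for more. The combining step ignores the structure of the weights, and in learning from experts the price of finding the best expert is *added* to that expert's loss. A ratio of $O(\log k+\log\eta)$ would make $\mathrm{poly}(\eta)$ predictions essentially free, much as small portfolios are free for matching in [7]. In this paper we determine how much improvement is possible.

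**Previous work on lower bounds.** For one prediction, the dependence on $\log\eta$ is necessary up to a constant; see Cohen and Panigrahi [6]. For several predictions, Eliáš et al. [8] proved a lower bound of $\frac12\log_2k$ in a model where one of $k$ hypotheses describes the instance exactly. Anand et al. [3] proved an $\Omega(\log k)$ bound for online covering. None of these results addresses how the number of predictions interacts with the error of the weights.

### 1.1 Our Results and Contributions

Our algorithms are deterministic and fractional. Our lower bounds hold for all randomized algorithms, however they use the predictions and whatever their running time.

**Known makespan and error.** In Section 3 we show that, for every $k\ge1$ and $\eta\ge1$, the optimal competitive ratio is exactly
$$H_k\,(1+2\ln\eta).$$
So the bound of [7] can be improved only in its constant. The reason is that $\eta$ is a maximum over machines. The best prediction can make its full error in many rounds, each time on different machines, while the algorithm's load accumulates on one machine. The matching upper bound uses a new single-prediction algorithm with ratio $1+2\ln\eta$.

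For a fixed number $m$ of machines, we show that the optimal ratio is $\Theta(\min\{\log 2m,\ \log 2k\cdot\log 2\eta\})$. For example, if $k=\eta=2^{\sqrt{\log m}}$, then the portfolio gives no asymptotic improvement over having no predictions. The earlier lower bounds are only of order $\sqrt{\log m}$ here.

**Unknown makespan and error.** Assumptions such as knowing the optimal makespan are usually removed by doubling. In Section 4 we show that this is possible for either of our two parameters, but not for both. Every algorithm that sees only a single prediction and the jobs has ratio
$$\Omega(\log\eta\cdot\log\log\log\eta)$$
for arbitrarily large $\eta$. Thus the guarantees in Theorem 4.1 and Corollary 4.3 of [7] require side information. Their combining step can dispense with it, but the single-prediction algorithms being combined cannot.

We match this bound with an $O(\log\eta\cdot(\log k+\log\log\log\eta))$-competitive algorithm that needs no side information. If it is given either parameter, its ratio is $(\ln k+O(\ln\ln k))(1+2\ln\eta)$, which has the optimal leading constant.

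### 1.2 Related Work

Proportional weights were studied by Agrawal et al. [1] and used as predictions in [9]. Later work treats their learnability [10, 11], online rounding [11], and unrelated machines [6, 11].

We build on several known ideas. Our hard instances use the repeated halving of Azar, Naor, and Rom [5], as does [8]. Eliminating predictions in a random order appears in the covering lower bound of [3]. Lowering the weights of overloaded machines is the idea behind the algorithms of [6, 9]. Averaging over surviving solutions comes from [7], following [4]. Finally, the update in Section 4.2 is a variant of the multiplicative update for online set cover [2], with non-uniform priors.

## 2 Proportional Weights and Hidden Targets

In this section we define the problem and give a construction that we use for both lower bounds.

**Problem definition.** Jobs arrive online. Job $j$ has a size $p_j>0$ and a nonempty neighborhood $N(j)\subseteq[m]$, and must immediately be split among the machines of $N(j)$. The makespan is the largest machine load, and $\mathrm{OPT}$ is the optimal fractional makespan.

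A vector $w\in\mathbb R_{>0}^m$ assigns the fraction $x_{ij}(w)=w_i/\sum_{i'\in N(j)}w_{i'}$ of job $j$ to each $i\in N(j)$, and nothing to other machines. We write $\mathrm{cost}(w)$ for the resulting makespan. As in [7], the error between two vectors is
$$\eta(w,w')=\max_i\max\{w_i/w_i',\ w_i'/w_i\}.$$

A portfolio $\hat w^1,\dots,\hat w^k$ is **$(T,\eta)$-accurate** for an instance if there are $\ell$ and $w$ with $\mathrm{cost}(w)\le T$ and $\eta(\hat w^\ell,w)\le\eta$. It has **error at most $\eta$** if it is $(\mathrm{OPT},\eta)$-accurate. We state upper bounds for general $T$, so they also cover errors measured against near-optimal weights. Throughout, we write
$$\Gamma=1+2\ln\eta .$$

The next lemma ensures that the correct weights of our hard instances are unambiguous.

**Lemma 2.1.** *If $\mathrm{cost}(w)<T$, then we can append jobs so that $\mathrm{OPT}=\mathrm{cost}(w)=T$ and the only optimal weight vectors are the multiples of $w$.*

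*Proof.* Append a job adjacent to all machines, small enough that $\mathrm{cost}(w)$ stays below $T$. Then, for each machine, append a job adjacent only to that machine that brings its load under $w$ to $T$. The total size is $mT$, so $\mathrm{OPT}=T$.

Suppose $w'$ is not a multiple of $w$, and let $i$ maximize $w_i'/w_i$. Under $w'$, machine $i$ receives at least as much of every job as under $w$, and strictly more of the first appended job. Hence $\mathrm{cost}(w')>T$. ∎

Cutting every job into many equal pieces leaves $\mathrm{cost}(w)$ unchanged and brings the integral optimum arbitrarily close to $\mathrm{OPT}$. So our lower bounds also apply to integral assignments.

**Schemes.** Our hard instances hide a target machine. The algorithm cannot avoid loading the target, while the correct weights send almost all of each job to a *sink* that is used in only one round.

**Definition 2.2.** A *scheme* consists of a finite set $V$ of labels, positive integers $b_1,\dots,b_N$, a number $\theta\in(0,1]$, and a partition of $V$ for each round $t\in[N]$. We write $C_t(g)$ for the part containing $g$. Each possible target $g^*\in V$ comes with families $\mathcal Q_1,\dots,\mathcal Q_N$ of nonempty sets, a vector $u\in\mathbb R_{>0}^V$, and a margin $W\ge1$, such that:

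1. The sets in $\mathcal Q_t$ are disjoint subsets of $C_t(g^*)$ and cover a $\theta$ fraction of it. All targets in $C_t(g^*)$ have the same families $\mathcal Q_1,\dots,\mathcal Q_t$.
2. Each $Q\in\mathcal Q_t$ has a subset of size $|Q|/b_t$, called its sink, which may depend on $g^*$. The sinks of all rounds are pairwise disjoint.
3. For each such $Q$, the vector $u$ takes a single value $\bar u$ on the sink and is at most $\bar u/W$ on the rest of $Q$.

To turn a scheme into instances, fix an integer $K\ge0$ and positive numbers $c_0,\dots,c_K$ with sum $c$. The machines are $V\times\{0,1\}^{NK}$. For a target machine $(g^*,z^*)$, let $Z_{t,s}$ be the set of strings that agree with $z^*$ in the first $(t-1)K+s$ bits.

The instance has rounds $t=1,\dots,N$, each with steps $s=0,\dots,K$. Step $(t,s)$ releases one job for each $Q\in\mathcal Q_t$, in a fixed order. This job has
$$\text{neighborhood } Q\times Z_{t,s}\qquad\text{and size } c_s\,|Q|\,|Z_{t,s}|/b_t .$$

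**Lemma 2.3.**

*(a) Consider a randomized online algorithm whose advance information does not depend on the target. For some target, its expected makespan is at least $c\,\theta\sum_t1/b_t$.*

*(b) Fix a target, with vector $u$ and margin $W$. Suppose $\gamma\in(0,1]$ and $\tau$ satisfy $c_0\le\tau$ and $c_s\le\tau(1-\gamma)$ for $1\le s\le K$. Then there are weights $w$ with $\gamma^K\le w_{(g,z)}/u_g\le1$ for all machines $(g,z)$, and*
$$\mathrm{cost}(w)\le\frac\tau\gamma+\frac{Nc}{\gamma^KW}.$$

*Proof.* (a) Fix the algorithm's random bits and choose the target uniformly at random. For a step $(t,s)$, the possible sets $C_t(g^*)\times Z_{t,s}$ partition the machines. Conditioned on this set, the target is uniform in it. By Property 1, the set also determines all jobs up to the end of the step, and hence their assignment.

The jobs of the step have total size $c_s\theta|C_t(g^*)||Z_{t,s}|/b_t$ and are placed inside this set. So the target receives $c_s\theta/b_t$ in expectation. Summing over the steps and averaging over the random bits proves the claim.

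(b) View each string as $N$ blocks of $K$ bits. If $g$ lies in a sink of round $t$, let $r(g,z)$ be the length of the longest common prefix of the $t$th blocks of $z$ and $z^*$. This is well defined by Property 2. If $g$ lies in no sink, let $r(g,z)=0$. Set
$$w_{(g,z)}=u_g\,\gamma^{r(g,z)}.$$

Consider the job of step $(t,s)$ for a set $Q$ with sink $S$, and write $Z=Z_{t,s}$. Its size is $c_s|S||Z|$. For $g\in S$ and $z$ uniform in $Z$, we have $r(g,z)\ge s$ and $\mathbb E[r(g,z)]\le s+\sum_{i\ge1}2^{-i}=s+1$. By Jensen's inequality, the total weight of the neighborhood is at least $|S||Z|\bar u\gamma^{s+1}$. It is also at least $|S||Z|\bar u\gamma^K$. Therefore a machine $(g,z)$ of the neighborhood receives at most
$$c_s\gamma^{r(g,z)-s-1}\ \text{ if } g\in S,\qquad\qquad \frac{c_s}{\gamma^KW}\ \text{ if } g\notin S .$$

A machine is adjacent to at most one job per step, so contributions of the second kind total at most $Nc/(\gamma^KW)$. Contributions of the first kind come from a single round, and only from steps $s\le r:=r(g,z)$. They total at most
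$$\frac\tau\gamma\Big(\gamma^r+(1-\gamma)\sum_{s=1}^r\gamma^{r-s}\Big)=\frac\tau\gamma .\qquad∎$$

## 3 Load Balancing with Known Makespan and Error

In this section the algorithm is given $T$ and $\eta$ along with the portfolio. We prove the following theorem.

**Theorem 3.1.** *Let $k\ge1$ and $\eta\ge1$.*

*(a) Algorithm 1 has makespan at most $H_k(1+2\ln\eta)\,T$ whenever the portfolio is $(T,\eta)$-accurate.*

*(b) For every $\epsilon>0$ there are $m$, $T$, and a portfolio of $k$ vectors with the following property. Every randomized online algorithm has expected makespan at least $(1-\epsilon)H_k(1+2\ln\eta)\,T$ on some instance with $\mathrm{OPT}=T$ on which the portfolio has error at most $\eta$.*

### 3.1 Using $k$ Predicted Weight Vectors Optimally

We start with one prediction $\hat w$. Let $F_j$ be the set of vectors that could still be correct after job $j$:
$$F_j=\Big\{w:\ \hat w/\eta\le w\le\eta\hat w,\quad \sum_{j'\le j}p_{j'}x_{ij'}(w)\le T\ \text{ for all } i\Big\}.$$

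This set is compact. It is also closed under coordinatewise maximum, because $w_i\ge w'_i$ implies $x_{ij'}(\max(w,w'))\le x_{ij'}(w)$ for all $j'$. So if $F_j$ is nonempty, it has a coordinatewise largest element $w^{(j)}$, namely the maximizer of $\sum_iw_i$.

The procedure $\mathrm{Track}(\hat w,T,\eta)$ is *alive* at job $j$ if $F_j\neq\emptyset$. In that case it assigns job $j$ in proportion to $w^{(j)}$. Since $F_j\subseteq F_{j-1}$, it is alive on a prefix of the jobs. If $\hat w$ is $(T,\eta)$-accurate, it is alive throughout.

> **Algorithm 1: Load balancing with known $T$ and $\eta$**
>
> 1. Start $\mathrm{Track}(\hat w^\ell,T,\eta)$ for each $\ell\in[k]$.
> 2. For each job $j$, let $A_j$ be the set of copies alive at $j$, and use the average of their assignments.

**Lemma 3.2.** *On any instance, $\mathrm{Track}(\hat w,T,\eta)$ places total load at most $\Gamma T$ on each machine while it is alive.*

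*Proof.* We have $\eta\hat w=w^{(0)}\ge w^{(1)}\ge\dots\ge\hat w/\eta$. Fix a machine $i$ and define
$$L_j=\sum_{j'\le j}p_{j'}x_{ij'}(w^{(j)})\le T,\qquad \rho_j=w_i^{(j)}/w_i^{(j-1)}\le1 .$$
No weight increases, so $x_{ij'}(w^{(j)})\ge\rho_j\,x_{ij'}(w^{(j-1)})$ for every $j'$. Hence
$$p_jx_{ij}(w^{(j)})\le L_j-\rho_jL_{j-1}\le L_j-L_{j-1}+T\ln(1/\rho_j),$$
where we used $1-\rho_j\le\ln(1/\rho_j)$. The sum over $j$ telescopes to at most $T+T\ln\eta^2$. ∎

*Proof of Theorem 3.1(a).* Some copy is always alive. Number the copies in nondecreasing order of how long they stay alive. Whenever copy $\ell$ is alive, we have $|A_j|\ge k-\ell+1$. By Lemma 3.2, each machine has load at most $\sum_\ell\Gamma T/(k-\ell+1)=H_k\Gamma T$. ∎

### 3.2 A Matching Lower Bound

We need a scheme with only a few different vectors $u$. These will form the portfolio.

**Lemma 3.3.** *Let $b_1,\dots,b_N$ and $k_1,\dots,k_N$ be positive integers with $b_N=k_N=1$ and $k_{t+1}=k_t(1-1/b_t)$ for $t<N$. For every $W\ge1$ there is a scheme with $\theta=1$ and margin $W$ in which every target's vector $u$ belongs to a fixed list $u^1,\dots,u^{k_1}$.*

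*Proof.* Let $V=[b_1]\times\dots\times[b_N]$. Each label $g$ describes an elimination process on the indices $[k_1]$. In round $t$, the $k_t$ remaining indices are split by a fixed rule into $b_t$ equal parts, and part $g_t$ is eliminated. Let $t_\ell(g)$ be the round in which $\ell$ is eliminated, and set $u^\ell_g=W^{-t_\ell(g)}$.

Given a target $g^*$, let $\ell$ be the index with $t_\ell(g^*)=N$, and take $u=u^\ell$. Let $C_t(g^*)$ consist of the labels that agree with $g^*$ in the first $t-1$ coordinates, and let $\mathcal Q_t=\{C_t(g^*)\}$. This gives Property 1.

Every $g\in C_t(g^*)$ has $t_\ell(g)\ge t$, with equality for exactly one value of $g_t$. Let the sink consist of the labels attaining equality. Sinks of different rounds have different values of $t_\ell$, so Property 2 holds. Property 3 follows from the definition of $u^\ell$. ∎

Apply Lemma 2.3 to this scheme with $\tau=c_0=1$ and $c_1=\dots=c_K=1-\gamma$. Use the portfolio $\hat w^\ell_{(g,z)}=\gamma^{K/2}u_g^\ell$. For each target, the weights $w$ of Lemma 2.3(b) are within error $\gamma^{-K/2}$ of one prediction.

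Fix any $T>1/\gamma$ and take $W$ large enough that $\mathrm{cost}(w)<T$ for all targets. By Lemma 2.1 we may append jobs so that $w$ is optimal and $\mathrm{OPT}=T$. Appending jobs cannot decrease the algorithm's makespan. Neither $T$ nor the portfolio depends on the target, so Lemma 2.3(a) shows that every algorithm has ratio at least
$$\frac{1+K(1-\gamma)}{T}\sum_{t=1}^N\frac1{b_t}\tag{1}$$
with $k_1$ predictions and error at most $\gamma^{-K/2}$.

*Proof of Theorem 3.1(b).* Take $N=k$ and $b_t=k_t=k-t+1$, so that $\sum_t1/b_t=H_k$. If $\eta=1$, take $K=0$ and $\gamma=1$, and let $T$ approach $1$ in (1).

Otherwise take $\gamma=\eta^{-2/K}$. As $K\to\infty$, we have $\gamma\to1$ and $K(1-\gamma)\to2\ln\eta$. So we may again let $T$ approach $1$, and (1) tends to $H_k(1+2\ln\eta)$. ∎

### 3.3 Bounding the Number of Machines

The proof above uses many machines. At the cost of a constant factor, we can use the right number.

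**Theorem 3.4.** *For all $m,k,\eta\ge1$, the optimal competitive ratio on $m$ machines, given $\mathrm{OPT}$ and a bound $\eta$ on the error, is*
$$\Theta\big(\min\{\log 2m,\ \log 2k\cdot\log 2\eta\}\big).$$

*Proof.* For the upper bound, use either Algorithm 1 or the $O(\log 2m)$-competitive greedy algorithm of [5], applied to jobs cut into small pieces.

For the lower bound, let $\mu=\lfloor\log_22m\rfloor$, $N_0=\lfloor\log_22k\rfloor$, and $K_0=\lfloor2\log_2\eta\rfloor$. Define
$$K+1=\min\{K_0+1,\mu\},\qquad N=\min\{N_0,\lfloor\mu/(K+1)\rfloor\}.$$
Then $\frac12\min\{\mu,N_0(K_0+1)\}\le N(K+1)\le\mu$.

Take $k_t=2^{N-t}$, $b_t=2$ for $t<N$, $\gamma=1/2$, and $T=3$. The construction has $2^{N-1}\le k$ predictions, error at most $2^{K/2}\le\eta$, and $2^{N(K+1)-1}\le m$ machines. To reach exactly $k$ and $m$, repeat predictions and add machines of weight $1$ before applying Lemma 2.1. Now (1) equals $(K+2)(N+1)/12\ge N(K+1)/12$. ∎

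## 4 Load Balancing with Unknown Makespan and Error

We now consider algorithms that receive only the machines and the predictions in advance. Section 4.1 shows that they must lose an additional factor, and Section 4.2 gives a matching algorithm.

### 4.1 A Lower Bound for a Single Prediction

**Theorem 4.1.** *Fix a randomized online algorithm that is given one prediction, but neither $\mathrm{OPT}$ nor the error. There are arbitrarily large $\eta$, each with an instance and a prediction of error at most $\eta$, on which its expected makespan is at least*
$$\tfrac1{60}\,\ln\eta\cdot\ln\ln\ln\eta\cdot\mathrm{OPT}.$$

The idea is that one prediction hides a whole portfolio. For each scale $\Lambda$, it may be that $\ln\eta\approx\Lambda$ and $\mathrm{OPT}\approx1/\Lambda$. An $O(\log\eta)$-competitive algorithm must have constant makespan in all of these cases. We construct jobs on which large and small scales disagree, and force the algorithm to find the true scale by binary search.

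*Proof.* Fix $N\ge4$, and let $\Lambda_a=N\cdot7^a$ for $a=0,\dots,2^N-1$.

**Labels and prediction.** A label is a pair $(\sigma,y)$, where $\sigma\in\{0,1\}$ and $y=(y_1,\dots,y_{2^N-1})$ is a bit vector. Every machine with this label has predicted weight
$$\hat w_{(\sigma,y)}=\exp\Big(\sum_v\Lambda_vy_v\Big).$$

The vector $y$ directs a binary search on $\{0,\dots,2^N-1\}$. The search queries the smallest element $v$ of the upper half of its current interval. It keeps the upper half if $y_v=1$ and the lower half otherwise.

Fix a target label $g^*=(\sigma^*,y^*)$. The search for $y^*$ makes $N$ distinct queries $v_1,\dots,v_N$ and ends at an element $a$. We have $a\ge v_t$ if and only if $y^*_{v_t}=1$. Put $\Lambda=\Lambda_a$ and define
$$u_{(\sigma,y)}=\hat w_{(\sigma,y)}\,e^{-4\Lambda\sigma},\qquad W=e^{3\Lambda}.$$

**The scheme.** Let $C_t(g^*)$ consist of the labels whose vector $y$ agrees with $y^*$ at $v_1,\dots,v_{t-1}$. These are exactly the labels whose searches receive the same first $t-1$ answers. So these sets form a partition, and all labels in $C_t(g^*)$ share the queries $v_1,\dots,v_t$.

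Let $\mathcal Q_t$ consist of all pairs $\{(0,y),(1,y')\}\subseteq C_t(g^*)$ such that $y_{v_t}=0$, $y'_{v_t}=1$, and $y,y'$ agree elsewhere. The pairs are disjoint and cover exactly the labels of $C_t(g^*)$ with $\sigma=y_{v_t}$. So Property 1 holds with $\theta=1/2$.

Within such a pair,
$$\ln u_{(1,y')}-\ln u_{(0,y)}=\Lambda_{v_t}-4\Lambda .$$
There are two cases.

- If $y^*_{v_t}=1$, then $\Lambda_{v_t}\le\Lambda$, so the difference is at most $-3\Lambda$. We take $\{(0,y)\}$ as the sink.
- If $y^*_{v_t}=0$, then $\Lambda_{v_t}\ge7\Lambda$, so the difference is at least $3\Lambda$. We take $\{(1,y')\}$ as the sink.

This gives Property 3, with $b_t=2$. In both cases the sink disagrees with $y^*$ at $v_t$, so it lies outside $C_{t'}(g^*)$ for every $t'>t$. This gives Property 2.

**The instance.** Take $K=\Lambda_{2^N-1}$ and $c_0=\dots=c_K=1/K$, so that $1\le c\le2$. These parameters and the prediction do not depend on the target. By Lemma 2.3(a), there is a target for which the algorithm has expected makespan at least $N/4$. Fix this target and its scale $\Lambda$.

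Let $\gamma=e^{-\Lambda/K}$ and $\tau=2/\Lambda$. Since $\Lambda\le K$, we have $\gamma\ge1/e$ and $1-\gamma\ge\Lambda/(2K)$, so Lemma 2.3(b) applies. Using $N\le\Lambda$ and $\Lambda e^{-\Lambda}\le1/e$, we obtain weights $w$ with
$$\mathrm{cost}(w)\le\frac{2e}\Lambda+2Ne^{-2\Lambda}\le\frac{2e+2e^{-2}}{\Lambda}<\frac6\Lambda .$$
By Lemma 2.1, we may append jobs so that $w$ is optimal and $\mathrm{OPT}=6/\Lambda$.

On every machine, $e^{-5\Lambda}\le w/\hat w\le1$. Hence the optimal vector $e^{5\Lambda/2}w$ is within error $\eta:=e^{5\Lambda/2}$ of the prediction. The algorithm's ratio is at least
$$\frac{N\Lambda}{24}=\frac{N\ln\eta}{60}.$$

Finally, $\ln\ln\eta\le\ln(5N/2)+2^N\ln7\le3\cdot2^N$. So $\ln\ln\ln\eta\le N\ln2+\ln3\le N$, because $N\ge4$. Since $\eta\ge e^N$, these values of $\eta$ are arbitrarily large. ∎

### 4.2 Combining Fractional Solutions Without Doubling

**Theorem 4.2.** *For every $\epsilon\in(0,1]$ there is a deterministic algorithm, given only the portfolio, whose makespan is at most*
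$$(1+\epsilon)^3\Big(\ln k+2\ln(1+\ln\Gamma)+4\ln\frac e\epsilon\Big)\,\Gamma\,T$$
*for every pair $(T,\eta)$ for which the portfolio is accurate. If either $T$ or $\eta$ is given, the term $2\ln(1+\ln\Gamma)$ can be omitted.*

We run Track for all guesses of $T$ and $\eta$ at once, and combine the copies by a general rule.

Consider a countable family of *experts*. Expert $h$ has a budget $B_h>0$ and a prior $\pi_h\in(0,1]$. It is alive on a prefix of the jobs, and while alive it proposes assignments that place total load at most $B_h$ on each machine. When job $j$ arrives, we learn the set $A_j$ of experts alive at $j$ and their proposals. Define
$$\alpha_h(\lambda)=\begin{cases}\pi_h\exp(\lambda/B_h-1)&\text{if }\lambda\ge B_h,\\ 0&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Combining experts with different budgets**
>
> 1. Set $\lambda_0=0$.
> 2. For each job $j$, let $\lambda_j$ be the least $\lambda\ge\lambda_{j-1}$ with $\sum_{h\in A_j}\alpha_h(\lambda)\ge1$. Average the proposals of $A_j$ with coefficients proportional to $\alpha_h(\lambda_j)$.

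**Lemma 4.3.** *Suppose that for every $\lambda>0$, only finitely many $h\in A_1$ have $B_h\le\lambda$, and $\sum_{h:B_h\le\lambda}\pi_hB_h\le\epsilon\lambda$. If expert $h^*$ is always alive, then Algorithm 2 has makespan at most*
$$(1+\epsilon)\,B_{h^*}\big(1+\ln(1/\pi_{h^*})\big).$$

*Proof.* Let $\lambda^*=B_{h^*}(1+\ln(1/\pi_{h^*}))$, so that $\alpha_{h^*}(\lambda^*)=1$. The sum in Step 2 is nondecreasing and right-continuous in $\lambda$. By induction, each $\lambda_j$ exists and is at most $\lambda^*$.

Let $\zeta_h=\lambda_j$ for the last job $j$ at which $h$ is alive, and let $\zeta_h=0$ if there is no such job. The coefficient of $h$ never exceeds $\alpha_h(\zeta_h)$. So each machine has load at most
$$\sum_hB_h\alpha_h(\zeta_h)=\sum_{h:B_h\le\zeta_h}\pi_hB_h+\int_0^{\lambda^*}\sum_{h:\zeta_h>\lambda}\alpha_h(\lambda)\,d\lambda .$$

The first term is at most $\epsilon\lambda^*$. If $\lambda_{j-1}\le\lambda<\lambda_j$, then every expert with $\zeta_h>\lambda$ belongs to $A_j$, so the integrand is less than $1$ by the choice of $\lambda_j$. Beyond the last $\lambda_j$ the integrand is zero. Hence the second term is at most $\lambda^*$. ∎

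*Proof of Theorem 4.2.* Let $q=1+\epsilon$, and define $\eta_a$ by $1+2\ln\eta_a=q^a$. For $\ell\in[k]$ and integers $a\ge0$ and $r$, expert $(\ell,a,r)$ runs $\mathrm{Track}(\hat w^\ell,q^{r-a},\eta_a)$. By Lemma 3.2 we can give it budget $q^r$. Its prior is
$$\pi_{(\ell,a,r)}=\frac{\epsilon^2}{qk(a+1)(a+2)} .$$

We first check the conditions of Lemma 4.3. An expert alive at the first job has $q^{r-a}\ge p_1/m$, so only finitely many such experts have $q^r\le\lambda$. For each $r$, the priors sum to $\epsilon^2/q$, and $\sum_{r:q^r\le\lambda}q^r\le q\lambda/\epsilon$. So both conditions hold.

Suppose $\hat w^\ell$ is $(T,\eta)$-accurate. Choose $a$ and $r$ so that
$$\Gamma\le q^a<q\Gamma\qquad\text{and}\qquad T\le q^{r-a}<qT .$$
Expert $(\ell,a,r)$ is always alive, and its budget is at most $q^2\Gamma T$. Since $\ln q\ge\epsilon/2$, we have $a+2\le3(1+\ln\Gamma)/\epsilon$. Therefore
$$1+\ln\frac1{\pi_{(\ell,a,r)}}\le\ln k+2\ln(1+\ln\Gamma)+4\ln\frac1\epsilon+1+\ln18 .$$
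As $1+\ln18<4$, Lemma 4.3 gives the claimed bound.

If $\eta$ is given, keep only the experts with the value of $a$ chosen above. If $T$ is given, keep only those with the chosen value of $r-a$. In either case at most one expert remains for each pair $(\ell,r)$. So we may use the prior $\epsilon^2/(qk)$, which removes the term $2\ln(1+\ln\Gamma)$. ∎

For $k\ge3$, taking $\epsilon=1/\ln k$ shows that either parameter alone suffices for the ratio $(\ln k+O(\ln\ln k))\,\Gamma$. With neither parameter, we have the following.

**Corollary 4.4.** *Let $f(k,\eta)=\ln\eta\cdot(\ln k+\ln\ln\ln\eta)$ for $\eta\ge100$. Given only the portfolio, there is an algorithm with ratio $O(f(k,\eta))$ for all such $\eta$ simultaneously. Conversely, for every $k$, every algorithm given only the portfolio has ratio $\Omega(f(k,\eta))$ for arbitrarily large $\eta$. Both implied constants are absolute.*

*Proof.* The upper bound is Theorem 4.2 with $\epsilon=1$. For the lower bound, apply Theorem 4.1 to the algorithm run on $k$ copies of one prediction. For each resulting $\eta$, Theorem 3.1(b) also applies. The larger of the two bounds is $\Omega(f(k,\eta))$. ∎

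## 5 Conclusion

For online load balancing with predicted weights, the price of a portfolio and the price of error multiply, and the exact ratio is $H_k(1+2\ln\eta)$. This settles the worst-case trade-off between the cost and the benefit of more predictions for this problem. Enlarging a portfolio improves the guarantee exactly when it shrinks $1+2\ln\eta$ by a greater factor than it increases $H_k$.

We have also shown that a single prediction with no side information is as hard to use as a portfolio of about $\log\log\eta$ predictions. The resulting loss grows very slowly, but it shows that doubling cannot remove both assumptions.

Our upper bounds are fractional, and the optimal integral ratio as a joint function of $m$, $k$, and $\eta$ remains open. It would also be interesting to know whether another learnable prediction for this problem allows the two prices to add.

## References

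[1] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. ICML, 2018.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

[3] K. Anand, R. Ge, A. Kumar, and D. Panigrahi. Online algorithms with multiple predictions. ICML, 2022. arXiv:2205.03921.

[4] Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. SODA, 1993.

[5] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

[6] I. R. Cohen and D. Panigrahi. A general framework for learning-augmented online allocation. ICALP, 2023. arXiv:2305.18861.

[7] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. NeurIPS, 2022. arXiv:2210.12438. Theorem numbers refer to the arXiv version.

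[8] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. NeurIPS, 2024. arXiv:2403.07413.

[9] S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. SODA, 2020.

[10] T. Lavastida, B. Moseley, R. Ravi, and C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. ESA, 2021. arXiv:2011.11743.

[11] S. Li and J. Xian. Online unrelated machine load balancing with predictions revisited. ICML, 2021.
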